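# SQ and LWE Lower Bounds for Linear Label Ranking with a Kemeny Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Fotakis, Kalavasis, Kontonis and Tzamos showed that linear sorting functions, which map $\mathbb R^d$ to rankings of $k$ labels, can be learned in polynomial time under Gaussian marginals when every pair of labels is flipped with probability at most $(1-\gamma)/2$. Statistically, a weaker condition is enough: the true ranking is the Kemeny median of the noisy one, with margin $\gamma$. The two conditions coincide for $k=2$. We show that for large $k$ they are far apart computationally.

For sufficiently small $\gamma$ and $C\gamma^{-2}\log d\le k\le\sqrt d$, every Statistical Query learner that reaches Kendall's Tau distance $0.49$ under the margin condition needs tolerance $d^{-\Omega(1/\gamma)}$ or $2^{d^{\Omega(1)}}$ queries. Yet $O(d/\gamma^2)$ samples suffice, and a constant ranking already has distance $1/2$. An upper bound with exponent $\widetilde O(1/\gamma^2)$ shows that the true exponent is polynomial in $1/\gamma$. Assuming the hardness of Learning with Errors, we also show that no $\mathrm{poly}(d,k,1/\gamma)$-time algorithm reaches distance $0.49$, or top-$r$ disagreement $1/5$ for any $r$.

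## 1 Introduction

### 1.1 Background and Motivation

In Label Ranking, a learner receives examples $(\boldsymbol x,\pi)\in\mathbb R^d\times\mathbb S_k$ and has to predict a ranking of the $k$ labels from a new feature vector. A *linear sorting function* (LSF) $\sigma_{\boldsymbol W}$, where $\boldsymbol W\in\mathbb R^{k\times d}$, lists the labels by decreasing score $\boldsymbol W_a\cdot\boldsymbol x$. Two losses are of interest. Kendall's Tau (KT) distance $\Delta_{\rm KT}$ is the fraction of pairs that two rankings order differently. The top-$r$ disagreement is $1$ if the rankings differ in one of their first $r$ positions, and $0$ otherwise.

**Bounded Noise.** Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22] assume that $\boldsymbol x$ is standard Gaussian and that, at every $\boldsymbol x$, each pair of labels is observed in the wrong order with probability at most $\eta<1/2$. They learn the target LSF to error $\epsilon$, in either loss, in time $\mathrm{poly}(d,k,1/\epsilon,1/(1-2\eta))$. They explain that some assumption on the marginal is needed, because of lower bounds for $k=2$. We ask how far their assumption on the *noise* can be weakened.

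**Kemeny Margin.** For two labels, bounded noise is Massart's condition [MN06], which can be read in two ways. It bounds the probability of a flip. It also says that the excess risk of a prediction is at least a fixed multiple of its distance from the truth. The model of [FKKT22] extends the first reading to rankings. The second reading gives the following.

**Definition 1** (Kemeny Margin). *A random ranking $\pi$ has **margin** $\gamma\in(0,1]$ at $\sigma^\star\in\mathbb S_k$ if, for every $\tau\in\mathbb S_k$,*
$$\mathbf E[\Delta_{\rm KT}(\tau,\pi)]-\mathbf E[\Delta_{\rm KT}(\sigma^\star,\pi)]\ \ge\ \gamma\,\Delta_{\rm KT}(\tau,\sigma^\star).$$

**Definition 2** ($\gamma$-Margin Distribution). *Let $\boldsymbol W^\star\in\mathbb R^{k\times d}$ have $k\ge2$ distinct rows. A distribution of $(\boldsymbol x,\pi)$ is a **$\gamma$-margin distribution** with target $\sigma_{\boldsymbol W^\star}$ if:*

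1. *$\boldsymbol x$ is standard Gaussian.*
2. *Conditionally on $\boldsymbol x$, the ranking $\pi$ has margin $\gamma$ at $\sigma_{\boldsymbol W^\star}(\boldsymbol x)$.*

*The **KT error** of a hypothesis $h:\mathbb R^d\to\mathbb S_k$ is $\mathbf E_{\boldsymbol x}[\Delta_{\rm KT}(h(\boldsymbol x),\sigma_{\boldsymbol W^\star}(\boldsymbol x))]$. Its **top-$r$ error** is defined in the same way.*

Bounded noise implies margin $1-2\eta$ (see Eq. (1) below), and the converse holds for $k=2$. Under Definition 2 the true ranking is still the unique Kemeny median, that is, the unique minimizer of the expected KT distance to $\pi$. So the target is still the Bayes predictor. What changes is that the pairwise majorities may contain cycles, which is the situation Kemeny's rule was designed for. It is natural to hope that the guarantees of [FKKT22] survive with $\gamma$ in place of $1-2\eta$.

### 1.2 Our Results

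We show that, under a standard hardness assumption, neither of their two guarantees survives. For KT distance we also prove an unconditional lower bound in the Statistical Query (SQ) model. All our lower bounds apply to improper learners.

**SQ Lower Bound.** Every constant hypothesis has KT error exactly $1/2$. Our main result says that it is hard to do noticeably better.

**Theorem 1** (SQ Lower Bound in KT Distance). *There are absolute constants $c,C>0$ with the following property. Let $\beta\in(0,1/2)$, $0<\gamma\le c\beta^3$ and $C\gamma^{-2}\log d\le k\le\sqrt d$. Suppose that an SQ algorithm achieves KT error at most $1/2-\beta$, with probability at least $2/3$, on every $\gamma$-margin distribution over $\mathbb R^d\times\mathbb S_k$. Then it uses a query of tolerance less than $d^{-c\beta^2/\gamma}$, or it makes at least $2^{cd^{1/8}}$ queries.*

*This holds even if the rows of $\boldsymbol W^\star$ are orthogonal and no pair is flipped with probability more than $1/2+\beta$ at any $\boldsymbol x$.*

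Under bounded noise with $1-2\eta=\gamma$, the algorithm of [FKKT22] solves the same task from $\widetilde O(d/\gamma^6)$ samples. Under the margin condition, $1/\gamma$ moves into the exponent of $d$. For small constant $\gamma$, this already happens with $O(\log d)$ labels.

The NP-hardness of Kemeny aggregation plays no role here. On our instances, a linear program recovers the true ranking from the pairwise probabilities at any given $\boldsymbol x$ (Remark 1).

**Cryptographic Hardness.** The next result covers all efficient algorithms and both losses. It uses the hardness of Learning with Errors (LWE) against polynomial time, stated as Assumption 1 in Section 2.

**Theorem 2** (Hardness in KT Distance and top-$r$ Disagreement). *Under Assumption 1, no $\mathrm{poly}(d,k,1/\gamma)$-time algorithm can, on every $\gamma$-margin distribution and with probability at least $2/3$, output a polynomial-time computable hypothesis with either of the following guarantees:*

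*(a) KT error at most $1/2-\beta$, for any fixed $\beta>0$;*

*(b) top-$r$ error at most $1/5$, for any $r\in[k]$.*

**Upper Bounds.** The obstacle is purely computational, and Theorem 1 has the right form.

**Theorem 3** (Upper Bounds). *Let $\epsilon\in(0,1/2)$ and $d\ge2$. On every $\gamma$-margin distribution, each of the following achieves KT error at most $\epsilon$ with probability at least $2/3$:*

*(a) empirical risk minimization over LSFs, with $O(d/(\gamma\epsilon)^2)$ samples;*

*(b) an SQ algorithm that makes at most $k^2M$ queries of tolerance $1/M$, where $M=d^{\widetilde O(1/(\gamma\epsilon)^2)}$. For fixed $\gamma$ and $\epsilon$, it runs in time $M\cdot\mathrm{poly}(k)$.*

### 1.3 Our Techniques

**Sorting Modulo a Period.** Our noise sorts the scores modulo a short random period. Two nearby scores usually keep their order, while two distant scores are ordered almost at random. A Gaussian score reduced modulo a short period is almost uncorrelated with every low-degree polynomial of that score. This is what hides $\boldsymbol W^\star$.

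**A Ruler of Known Labels.** Such noise does not by itself provide the margin. We therefore reserve a small fraction of the labels as a *ruler*, whose scores are known to the learner and are mostly reported in the right order. We call the other labels *probes*. A ranking that moves a probe far from its true place must either move it past its ruler neighbors or disturb the ruler, and both are costly.

To make this precise for all $k!$ rankings at once, we charge every unreliable pair to a random path of reliable pairs, and we bound the total charge on each reliable pair (Lemma 3). The learner cannot use the reliable pairs, since it does not know which ruler labels are the neighbors of a probe.

**The Exponent.** With period of order $1/R$ and a ruler that covers $[-R,R]$, we can hide $\Theta(R^2)$ moments. Each period contains an $\Omega(1/R^2)$ fraction of the ruler, and this gives the margin. The number of hidden moments is thus of order $1/\gamma$.

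### 1.4 Related Work

**Robust Supervised Learning.** Learning halfspaces with Massart noise is SQ-hard without distributional assumptions [DK22], and so is multiclass linear classification with random noise [DMRT25]. The hard marginals in these works are not Gaussian. Under Gaussian marginals, agnostic learning of halfspaces is hard [DKPZ21, DKR23, Tie23], but there the Bayes predictor need not be linear.

The closest work is [DKK+22], which treats Gaussian marginals with a halfspace as the Bayes predictor. It achieves excess risk $\epsilon$ in time $O_\epsilon(1)\,d^{O(\log(1/\epsilon))}$. It also proves SQ lower bounds of $d^{\Omega(\log(1/\epsilon))}$, which require a nonzero threshold or noise rate $1/2$. Our targets are homogeneous and have a margin at every point. Even so, Theorem 1 with $\beta=1/4$ and $\gamma=4\epsilon$ gives the much larger bound $d^{\Omega(1/\epsilon)}$ for excess KT risk $\epsilon$.

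**Label Ranking.** Predicting conditional Kemeny medians is studied statistically in [CKS18], where fast rates are proved for transitive majorities that are bounded away from $1/2$. Margin conditions stated directly in terms of a discrete loss appear in [NBR19, CRB21]. Definition 1 is a condition of the latter kind. We know of no earlier computational separation between the two kinds of condition for LSFs under Gaussian marginals.

**Borrowed Tools.** Hiding a direction by matching Gaussian moments is the method of [DKS17]. Duality is used to match moments in [DKPZ21], and high moments over a random direction are used in [DKRS23]. Periodic functions of a Gaussian projection come from continuous LWE [BRST21, SZB21], and our conversion of LWE samples follows [GVV22]. Our contribution is the construction of noisy rankings that reveal so little and still have a margin at every $\boldsymbol x$.

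## 2 Notation and Preliminaries

**General Notation.** We write $\{t\}$ for the fractional part of $t$, $\varphi$ for the standard normal density, and $\mathcal N_d$ for the standard Gaussian in $\mathbb R^d$. Logarithms are natural. The orthonormal Hermite polynomials are $H_0,H_1,\dots$, and $\widehat p(j)=\mathbf E[p(z)H_j(z)]$ for $z\sim\mathcal N_1$. We use three standard facts (see [OD14] for background):

- $|\mathbf E[H_j(z)e^{\mathrm itz}]|=|t|^je^{-t^2/2}/\sqrt{j!}$.
- $\mathbf E[p(\boldsymbol u\cdot\boldsymbol x)p(\boldsymbol v\cdot\boldsymbol x)]=\sum_j\widehat p(j)^2(\boldsymbol u\cdot\boldsymbol v)^j$ for unit vectors $\boldsymbol u,\boldsymbol v$.
- A polynomial $p$ of degree at most $m$ satisfies $\|p\|_4\le3^{m/2}\|p\|_2$. By Hölder's inequality, $\|p\|_2\le3^m\|p\|_1$.

**Rankings.** Let $y_{ab}(\pi)=1$ if $\pi$ puts $a$ above $b$, and $-1$ otherwise. The *bias* of $(a,b)$ is $B_{ab}=\mathbf E[y_{ab}(\pi)]$. For a competing ranking $\tau$, let $X_{ab}=X_{ba}\in\{0,1\}$ indicate that $\tau$ and $\sigma^\star$ disagree on $a,b$. The left side of Definition 1 equals $\binom k2^{-1}\sum_{a\succ_{\sigma^\star}b}B_{ab}X_{ab}$. So margin $\gamma$ is equivalent to
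$$\sum_{a\succ_{\sigma^\star}b}(B_{ab}-\gamma)X_{ab}\ \ge\ 0\qquad\text{for every }\tau.\tag{1}$$
Bounded noise says that $B_{ab}\ge1-2\eta$ in every term.

**Computational Models.** An SQ algorithm [Kea98] adaptively chooses functions $F:\mathbb R^d\times\mathbb S_k\to[-1,1]$. For each one it receives a number within a chosen *tolerance* of $\mathbf E[F(\boldsymbol x,\pi)]$. In Theorem 2, real numbers are handled to polynomially many bits, as usual.

**Assumption 1** (LWE). *For every constant $C_0$ there are a modulus $q$ with $D^{C_0}\le q\le\mathrm{poly}(D)$ and an efficiently samplable integer error $e$ with $|e|\le q/D^{C_0}$ such that the following holds. For a uniform secret $\boldsymbol\theta\in\{\pm1\}^D$, no $\mathrm{poly}(D)$-time algorithm distinguishes independent samples $(\boldsymbol v,\ \boldsymbol v\cdot\boldsymbol\theta+e\bmod q)$, with $\boldsymbol v$ uniform in $\mathbb Z_q^D$, from uniform samples with non-negligible advantage.*

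This follows from the worst-case quantum hardness of approximating the length of a shortest lattice vector within polynomial factors [Reg09, BLP+13, Mic18].

## 3 SQ Lower Bound in KT Distance: Theorem 1

### 3.1 The Hard Instance

**The Target.** Fix $T=20000$, a parameter $R\ge8T$, and $k\ge8/\beta$. Put
$$\ell=\frac1{TR},\qquad n=\Big\lfloor\frac{\beta k}4\Big\rfloor,\qquad\lambda=\frac n{1400k},\qquad g=\frac{\lambda n\ell}{200kR}.$$
Since $n\ge\beta k/8$, there is an absolute constant $c_0\in(0,1)$ such that
$$2c_0\beta^2/R^2\ \le\ g\ \le\ 7\lambda^2.\tag{2}$$

Every label $a$ gets its own block $\boldsymbol x_a$ of $\lfloor d/k\rfloor$ coordinates, and its score $s_a$ is defined as follows.

- There are $2n$ *ruler labels*. For $n$ of them the score is the first coordinate of the block. For the other $n$ it is $R$ times that coordinate.
- The remaining labels are *probes*. A probe $a$ has score $\boldsymbol u_a\cdot\boldsymbol x_a$, for an unknown unit vector $\boldsymbol u_a$.

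The rows of $\boldsymbol W^\star$ are orthogonal, so the scores are independent. At most a fraction $4n/k\le\beta$ of all pairs contain a ruler label.

**The Noise.** For each example, draw $G$ with density $te^{-t}$ on $(0,\infty)$ and define the *frequency*
$$f=\frac{T^{-2}+G}{8\pi\ell}\ \ge\ \frac R{8\pi T}.$$
A probe with score $z$ is represented by the *message* $Y_f(z)$. This is the *phase* $\{fz\}$ if $|z|\le R$, and $z$ itself otherwise. The ranking is then produced by the following procedure, with ties broken by index.

---
**Procedure 1** `Wrap`

`Input:` the frequency $f$, the ruler scores $s_j$, and a message $Y_a$ for each probe.

1. Put the labels whose input exceeds $R$ at the top, and those whose input is below $-R$ at the bottom, both in decreasing order. Call all other labels *inner*.
2. Draw $\alpha$ uniformly from $[0,1)$. Give each inner probe the key $\{Y_a+\alpha\}$ and each inner ruler label the key $\{fs_j+\alpha\}$.
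3. With probability $\lambda$, sort all inner labels by decreasing key.
4. Otherwise, sort the inner ruler labels by decreasing score. By a fair coin, put all inner probes above them or all below them. Draw a sign with mean $(2g-\lambda)/(1-\lambda)$. Sort the inner probes by decreasing key if the sign is $+1$, and by increasing key if it is $-1$.

---

`Wrap` is *pairwise*: once $f$ and its coins are fixed, the relative order of two labels depends only on their own two inputs.

Suppose that two inner scores differ by $u>0$. Given $f$, the larger score gets the larger key with probability $1-\{fu\}$. Define $S(u)=\mathbf E[1-2\{fu\}]$. For $s_a-s_b=u>0$, the biases are therefore
$$\begin{array}{ll}
B_{ab}=1&\text{if }a\text{ or }b\text{ is not inner},\\
B_{ab}\ge1-2\lambda&\text{for two inner ruler labels},\\
B_{ab}=\lambda S(u)&\text{for an inner probe and an inner ruler label},\\
B_{ab}=2gS(u)&\text{for two inner probes}.
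\end{array}\tag{3}$$

### 3.2 The Instance Has a Margin

We need two estimates, both proved in Appendix A. The first says that $S$ is large near zero and has a small negative part. Let $K(u)=\min(T^{-2},16\ell^2/u^2)$.

**Lemma 1** (Sawtooth Bounds). *We have $S(u)\ge1/2$ for $0<u\le2\ell$, and $S(u)\ge-K(u)$ for all $u>0$.*

The second says that the scores are well spread. Let $w(s)=\varphi(s)+1/R$ and $n_a=n\ell\,w(s_a)$. Since $|\varphi'|\le1/4$ and $\ell\le1/R$,
$$\tfrac34w(s)\le w(s')\le\tfrac54w(s)\qquad\text{whenever }|s-s'|\le\ell.\tag{4}$$
Call $\boldsymbol x$ *regular* if the scores are distinct and the following conditions hold.

- **(R1)** For every inner probe $a$, each of the intervals $[s_a-\ell,s_a)$ and $(s_a,s_a+\ell]$ that lies in $[-R,R]$ contains at least $n_a/20$ ruler scores.
- **(R2)** For every inner ruler label $i$, at most $5k\ell\,w(s_i)$ probe scores are within $\ell$ of $s_i$.
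- **(R3)** For every inner probe $a$, we have $\sum_{j\text{ ruler}}K(s_j-s_a)\le n_a/200$.

**Lemma 2** (Regularity). *A point $\boldsymbol x\sim\mathcal N_d$ is irregular with probability at most $3k\exp(-n/(1200TR^2))$.*

The next lemma is the core of the construction.

**Lemma 3** (Margin). *At every regular $\boldsymbol x$, the output of `Wrap` has margin $g$ at the true ranking.*

*Proof.* We verify Eq. (1) with $g$ in place of $\gamma$. Call a pair of inner labels *short* if their scores differ by at most $2\ell$, and *long* otherwise. By Eq. (3) and Lemma 1, the coefficient $B_{ab}-g$ is nonnegative for pairs with a non-inner label and for short pairs of probes. We discard these terms. The remaining coefficients are bounded as follows.

| Pair of inner labels | Coefficient is at least |
|---|---|
| two ruler labels | $1-2\lambda-g\ge1/2$ |
| probe and ruler label, short | $\lambda/2-g\ge0.4\lambda$ |
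| probe $a$ and ruler label $j$, long | $-(g+\lambda K(s_j-s_a))$ |
| two probes, long | $-3g$ |

**Step 1: Charging the Long Pairs.** For a long pair $\{a,b\}$ in which $a$ is a probe, let $N(a,b)$ be the set of ruler labels whose scores lie within $\ell$ of $s_a$, on the side of $s_b$. These labels are inner, and $|N(a,b)|\ge n_a/20$ by (R1).

A ranking that inverts the two ends of a chain of $\sigma^\star$ must invert one of its links. Hence, for long pairs $\{a,j\}$ and $\{a,b\}$ as in the last two rows,
$$X_{aj}\le X_{ai}+X_{ij}\quad\text{for }i\in N(a,j),$$
$$X_{ab}\le X_{ai}+X_{ii'}+X_{i'b}\quad\text{for }i\in N(a,b),\ i'\in N(b,a).$$
Average these inequalities over independent uniform $i$ and $i'$, and substitute them into the negative terms. This moves all negative weight to pairs in the first two rows. It remains to bound the weight that each such pair receives.

**Step 2: A Probe and a Ruler Label.** A short pair $\{a,i\}$ is charged only by long pairs that contain $a$, and each of them selects $i$ with probability at most $20/n_a$. By (R3) and $n_a\ge n\ell/R$, the total charge is at most
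$$\frac{20}{n_a}\Big(3gk+\frac{\lambda n_a}{200}\Big)\le\frac{60gkR}{n\ell}+\frac\lambda{10}=0.4\lambda.$$

**Step 3: Two Ruler Labels.** By (R2) and Eq. (4), every inner ruler label $i$ satisfies
$$\sum_{\text{inner probes }a:\ |s_a-s_i|\le\ell}\frac{20}{n_a}\ \le\ \frac{400k}{3n}\ \le\ \frac1{10\lambda}=:\Lambda.$$
A ruler pair $\{i,j\}$ receives at most $\Lambda(g+\lambda)$ from the pairs $\{a,j\}$ that select $i$, and at most the same from the pairs $\{a,i\}$ that select $j$. A pair of probes charges $\{i,j\}$ only if the higher probe selects the higher of $i,j$ and the lower probe selects the lower. Such pairs contribute at most $3g\Lambda^2$. Since $g\le7\lambda^2$, the total charge is at most
$$2\Lambda(g+\lambda)+3g\Lambda^2\le0.21+0.21<1/2.$$

Every coefficient is thus nonnegative after the substitution, which proves Eq. (1). ∎

**Remark 1.** The proof uses only $X\ge0$ and triangle inequalities. These are constraints of the standard linear programming relaxation of Kemeny aggregation [ACN08]. So the true ranking is also the unique optimum of that relaxation, and it remains so if every bias changes by less than $g$.

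### 3.3 Matching Moments Exactly

The message $Y_f(z)$ has exponentially small correlation with low-degree polynomials of $z$. For constant $R$ this correlation is still a constant, so we have to remove it entirely. Let $A=R^2/(64T^2)\ge1$ and $m=\lfloor A/4\rfloor$.

**Lemma 4** (Corrected Messages). *For every $f\ge R/(8\pi T)$ there is a Markov kernel $Q_f(\cdot\mid z)$ from scores to messages such that:*

1. *For every $z$, it outputs $Y_f(z)$ with probability at least $1-5e^{-A/2}$.*
2. *For every measurable set $E$ and $1\le j\le m$, we have $\mathbf E_{z\sim\mathcal N_1}[H_j(z)\,Q_f(E\mid z)]=0$.*

*Proof.* For $1\le j\le m$, define the signed measure $\mu_j(E)=\mathbf E[H_j(z)\mathbf 1\{Y_f(z)\in E\}]$. Its total mass is zero. We first bound its total variation norm.

Replacing $Y_f(z)$ by $\{fz\}$ changes $\mu_j$ by at most $2\,\mathbf E[|H_j(z)|\mathbf 1\{|z|>R\}]\le2e^{-R^2/4}$ in norm. The resulting measure on $[0,1)$ has zeroth Fourier coefficient $0$. For an integer $\nu\ne0$, put $t=2\pi|\nu|f\ge2|\nu|\sqrt A$. Since $(t^2/2)^j/j!\le e^{t^2/2}$, the $\nu$-th coefficient has modulus
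$$t^je^{-t^2/2}/\sqrt{j!}\ \le\ 2^{j/2}e^{-t^2/4}\ \le\ 2^{m/2}e^{-\nu^2A}.$$
Summing over $\nu$ and adding the first error gives $\|\mu_j\|\le5\cdot2^{m/2}e^{-A}$.

On polynomials of degree at most $m$, we have $|\widehat p(j)|\le\|p\|_2\le3^m\|p\|_1$. By the Hahn–Banach theorem, there are functions $\psi_j$ with $|\psi_j|\le3^m$ and $\mathbf E[\psi_jH_i]=\mathbf 1\{i=j\}$ for $0\le i\le m$. Let $\bar\mu=3^m\sum_{j=1}^m|\mu_j|$, let $\kappa$ be its total mass, and define
$$Q_f(\cdot\mid z)=\frac1{1+\kappa}\Big(\delta_{Y_f(z)}+\bar\mu-\sum_{j=1}^m\psi_j(z)\mu_j\Big).$$
The last two terms together form a nonnegative measure of mass $\kappa$, so this is a probability measure. Item 1 follows from
$$\kappa\le5m(3\sqrt2)^me^{-A}\le5e^{2m-A}\le5e^{-A/2}.$$
For Item 2, the three terms contribute $\mu_j(E)$, $0$ and $-\mu_j(E)$. ∎

### 3.4 The Proof of Theorem 1

**Step 1: Parameters.** Choose $R^2=c_0\beta^2/\gamma$, so that $g\ge2\gamma$ by Eq. (2). The hypothesis $\gamma\le c\beta^3$ gives $R^2\ge c_0/(c\beta)$. For small enough $c$, this makes $R$ larger than any prescribed constant, and it gives $\gamma\ge R^{-6}$. Consequently,
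$$20e^{-A/2}\le\gamma,\qquad64\le m\le1/\gamma,\qquad m=\Theta(\beta^2/\gamma).$$
For large enough $C$, the hypothesis on $k$ implies that $d$ is large, $k\ge8/\beta$ and $m\le d^{1/4}/2$. It also gives $n/R^2=\Omega(\gamma k)=\Omega(Cm\log d)$. By Lemma 2, irregular points then have probability at most $d^{-m}$.

**Step 2: The Distributions.** Let $\boldsymbol U$ be the list of the vectors $\boldsymbol u_a$. The distribution $\mathcal D'_{\boldsymbol U}$ draws $\boldsymbol x$ and $f$, draws independent messages $Y_a\sim Q_f(\cdot\mid s_a)$, and runs `Wrap`. The distribution $\mathcal D_{\boldsymbol U}$ does the same at regular points and outputs the true ranking elsewhere. Their total variation distance is at most $d^{-m}$.

Because `Wrap` is pairwise, correcting the messages changes the order of any given pair with probability at most $10e^{-A/2}$. Each bias therefore changes by at most $\gamma$. By Lemma 3 and Eq. (1), $\mathcal D_{\boldsymbol U}$ has margin $g-\gamma\ge\gamma$. By Eq. (3), every bias in the true direction is at least $-\lambda-\gamma\ge-2\beta$, so no pair is flipped with probability more than $1/2+\beta$.

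Finally, let $\mathcal D_0$ be defined like $\mathcal D'_{\boldsymbol U}$, except that each message is generated from a fresh standard Gaussian in place of $s_a$. This distribution does not depend on $\boldsymbol U$.

**Step 3: A Single Query.** From now on, the $\boldsymbol u_a$ are independent uniform unit vectors in dimension $D=\lfloor d/k\rfloor\ge\sqrt d/2$. Let $\zeta=d^{-m/64}$ and $L=\lfloor d^{1/8}\rfloor$.

**Lemma 5.** *For every query $F$, we have $\Pr_{\boldsymbol U}\big[\,|\mathbf E_{\mathcal D_{\boldsymbol U}}F-\mathbf E_{\mathcal D_0}F|>\zeta\,\big]\le k2^{-L}$.*

*Proof.* Pass from $\mathcal D_0$ to $\mathcal D'_{\boldsymbol U}$ by switching the probes, one at a time, from fresh Gaussians to their true scores. Since $2d^{-m}\le\zeta/2$, it suffices to show that one switch changes $\mathbf EF$ by more than $\zeta/(2k)$ with probability at most $2^{-L}$.

Consider the switch of probe $a$, and fix the directions of the other probes. Let $\omega$ consist of $f$, the coins of `Wrap`, the coordinates outside $\boldsymbol x_a$, and the other messages. Then $\omega$ is independent of $\boldsymbol x_a$, and its law is affected neither by the switch nor by $\boldsymbol u_a$.

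Since `Wrap` is pairwise, $\omega$ determines the order of all labels other than $a$. Only the position $t\in[k]$ of $a$ remains. Let $p_{\omega,t}(z)$ be the probability of position $t$ when the message of $a$ is drawn from $Q_f(\cdot\mid z)$. Then $\sum_tp_{\omega,t}=1$, and $\widehat p_{\omega,t}(j)=0$ for $1\le j\le m$ by Lemma 4.

Regard $F$ as a function of $(\omega,t,\boldsymbol x_a)$, and use the inner product $\langle F,F'\rangle=\mathbf E_{\omega,\boldsymbol x_a}\sum_tFF'$. Then $\|F\|^2\le k$. If $\boldsymbol u_a=\boldsymbol u$, the switch changes $\mathbf EF$ by exactly $\langle F,\Phi_{\boldsymbol u}\rangle$, where
$$\Phi_{\boldsymbol u}(\omega,t,\boldsymbol x_a)=p_{\omega,t}(\boldsymbol u\cdot\boldsymbol x_a)-\widehat p_{\omega,t}(0).$$
Since $\sum_tp_{\omega,t}^2\le1$,
$$|\langle\Phi_{\boldsymbol u},\Phi_{\boldsymbol v}\rangle|=\Big|\mathbf E_\omega\sum_t\sum_{j>m}\widehat p_{\omega,t}(j)^2(\boldsymbol u\cdot\boldsymbol v)^j\Big|\le|\boldsymbol u\cdot\boldsymbol v|^m.$$

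Independent uniform unit vectors satisfy $\mathbf E(\boldsymbol u\cdot\boldsymbol v)^{2j}\le(2j-1)!!/D^j\le(j/D)^j$. The Cauchy–Schwarz inequality in the $2L$-th tensor power now gives
$$\mathbf E_{\boldsymbol u}\langle F,\Phi_{\boldsymbol u}\rangle^{2L}=\big\langle F^{\otimes2L},\mathbf E_{\boldsymbol u}\Phi_{\boldsymbol u}^{\otimes2L}\big\rangle\le k^L\big(\mathbf E_{\boldsymbol u,\boldsymbol v}\langle\Phi_{\boldsymbol u},\Phi_{\boldsymbol v}\rangle^{2L}\big)^{1/2}\le k^L\Big(\frac{Lm}D\Big)^{Lm/2}.$$
Here $Lm/D\le d^{-1/8}$. By Markov's inequality and $m\ge64$, the probability that $|\langle F,\Phi_{\boldsymbol u}\rangle|>\zeta/(2k)$ is at most
$$\big(4k^3\zeta^{-2}d^{-m/16}\big)^L\le\big(4d^{3/2-m/32}\big)^L\le2^{-L}.\qquad∎$$

**Step 4: From Queries to Learning.** Consider an algorithm that makes at most $2^{L/2}$ queries, each of tolerance at least $\zeta$, and fix its coins. Let the oracle answer $\mathbf E_{\mathcal D_0}F$ whenever this answer is valid. By Lemma 5, except with probability $k2^{-L/2}\le1/10$ over $\boldsymbol U$, all answers are of this form. The algorithm then outputs one fixed hypothesis $h$.

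Replacing $\boldsymbol U$ by $-\boldsymbol U$ reverses every pair of probes. So, with probability at least $1/2$ over $\boldsymbol U$, the hypothesis $h$ errs on at least half of these pairs in expectation over $\boldsymbol x$. In that case its KT error is at least $(1-\beta)/2>1/2-\beta$.

The algorithm thus succeeds with probability at most $1/2+1/10<2/3$ on average over $\boldsymbol U$. Since $m=\Theta(\beta^2/\gamma)$, Theorem 1 follows. ∎

## 4 Hardness under LWE: Theorem 2

### 4.1 Phases Hide a Sign

Let $D$ be the LWE dimension. In this section each probe has its own block $(x_a^0,\boldsymbol x_a')\in\mathbb R^{1+D}$ and the unit direction
$$\boldsymbol u_a=\big(\xi\sqrt{1-1/D},\ \boldsymbol\theta_a/D\big).$$
The common sign $\xi\in\{\pm1\}$ and the vectors $\boldsymbol\theta_a\in\{\pm1\}^D$ are independent and uniform. The angle between $\boldsymbol u_a$ and $(\xi,\boldsymbol 0)$ tends to zero, so $\xi$ nearly determines the target. The ruler rows are known and vanish on the probe blocks.

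We call such a family, with $d,k\le\mathrm{poly}(D)$, *phase-based* if an example can be generated in polynomial time as follows, up to negligible total variation distance.

1. Draw $\boldsymbol x\sim\mathcal N_d$ and, independently, a frequency $f\ge D^2$ and some coins. The *public data* are $f$, the coins and the coordinates outside the probe blocks.
2. Compute at most $k$ *marks* on the circle $\mathbb R/\mathbb Z$ from the public data.
3. Compute the ranking from the public data and the cyclic order of the marks and the probe phases $\{fs_a\}$.

**Lemma 6.** *Under Assumption 1, no polynomial-time algorithm can guess $\xi$ with probability at least $3/5$, for all large $D$, from examples of a phase-based family.*

*Proof.* Suppose that an algorithm does so with $N\le\mathrm{poly}(D)$ examples. Choose $C_0$ such that $Nk^2D^{1-C_0}\to0$. Take one stream of samples for each probe. By a hybrid argument, LWE streams with independent secrets $\boldsymbol\theta_a$ are indistinguishable from uniform streams. We construct a distinguisher.

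The distinguisher chooses $\xi$ itself. For each example it draws the public data, and then does the following for each probe $a$.

1. Take a new sample from stream $a$. Add an independent uniform number from $[0,1)$ to each entry and divide by $q$. Call the result $(\bar{\boldsymbol v},\bar v_0)$.
2. Draw $x_a^0\sim\mathcal N_1$. Draw $\boldsymbol x_a'$ from $\mathcal N_D$ conditioned on $(f/D)\boldsymbol x_a'\equiv\bar{\boldsymbol v}\pmod1$. This amounts to sampling $D$ one-dimensional discrete Gaussians.
3. Use $\{f\xi\sqrt{1-1/D}\,x_a^0+\bar v_0\}$ in place of the phase of $a$.

The vector $\bar{\boldsymbol v}$ is uniform on the torus. Since $f/D\ge D$, a standard Gaussian vector scaled by $f/D$ and reduced modulo $1$ is within $e^{-\Omega(D^2)}$ of uniform. Hence, given $f$, the law of $\boldsymbol x_a'$ is within that distance of $\mathcal N_D$.

For LWE streams, we have $f\boldsymbol\theta_a\cdot\boldsymbol x_a'/D\equiv\boldsymbol\theta_a\cdot\bar{\boldsymbol v}\pmod1$. The simulated phase is therefore within $(|e|+D+1)/q\le3D^{1-C_0}$ of the true phase on the circle. For Gaussian $\boldsymbol x$ and given public data, the true phases are independent and have densities at most $2$. So the errors change the cyclic order with probability $O(k^2D^{1-C_0})$. The $N$ simulated examples are thus within $o(1)$ of real ones, and the algorithm guesses $\xi$ with probability at least $3/5-o(1)$.

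For uniform streams, $\bar v_0$ is uniform and independent of everything else. The examples are then independent of $\xi$, and the guess is right with probability $1/2$. Checking the guess distinguishes the two cases. ∎

### 4.2 KT Distance: Theorem 2(a)

We may assume that $\beta<1/2$. Use the instance of Section 3.1 with $R=8\pi TD^2$, $k=D^5$ and $d=k(D+1)$. Run `Wrap` with the uncorrected messages at regular points, and output the true ranking elsewhere. By Lemma 3, the margin is $g=\Omega(D^{-4})$.

We have $f\ge D^2$. By Lemma 2 and a Gaussian tail bound, $\boldsymbol x$ is regular and all probes are inner, except with probability $e^{-\Omega(D)}$. The order of the keys is determined by the cyclic order of the probe phases, the ruler phases and the point $-\alpha$. So the family is phase-based.

A hypothesis $h$ with KT error at most $1/2-\beta$ errs on at most a fraction $(1/2-\beta)/(1-\beta)\le(1-\beta)/2$ of the probe pairs, in expectation. Let $Z$ be the average, over probe pairs, of
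$$\mathbf E_{\boldsymbol x}\big[y_{ab}(h(\boldsymbol x))\,\mathrm{sgn}(x_a^0-x_b^0)\big].$$
We have $\mathrm{sgn}(s_a-s_b)=\xi\,\mathrm{sgn}(x_a^0-x_b^0)$ with probability $1-o(1)$, so $\xi Z\ge\beta-o(1)$. We can estimate $Z$ by evaluating $h$ on fresh Gaussian points. A learner would therefore reveal $\xi$ with probability $2/3-o(1)$, contradicting Lemma 6. ∎

### 4.3 Top-$r$ Disagreement: Theorem 2(b)

It suffices to treat $r=1$, since the top-$r$ error is at least the top-$1$ error. We need a new instance, whose ruler is dense all the way to its highest score.

**Step 1: The Target.** There is one probe, with block $(x^0,\boldsymbol x')$ and score $z$. Take further coordinates $x_0,x_1,\dots,x_D$, and put $\rho_i=D(x_i-Dx_0)$ and $J=40D^6$. The ruler has one label with score $0$, and one label with score $(j/J)\rho_i$ for each $i\in[D]$ and $j\in[J]$. Thus $k=DJ+2$.

Call $\boldsymbol x$ *good* if the scores are distinct and $|z|<D\le\max_i|\rho_i|\le D^4$. This fails with probability $e^{-\Omega(D)}$. Indeed, given $x_0$, the events $|\rho_i|<D$ are independent and each has probability less than $0.7$, and the other bounds follow from Gaussian tails. At points that are not good, we output the true ranking.

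At a good point, the ruler scores cut the line into open *gaps* $I_0,\dots,I_{k-1}$, listed from the top. Every bounded gap has length at most $D^4/J=1/(40D^2)$. At most one of the two unbounded gaps meets $(-D,D)$.

**Step 2: Rewards.** Draw $f$ uniformly from $[D^2,2D^2]$. A bounded gap $I_t$ gets reward $V_t=1$ if it contains a point $s$ with $\{fs\}=\{fz\}$, and $V_t=0$ otherwise. An unbounded gap gets reward $1/2$ if it meets $(-D,D)$, and $0$ otherwise.

**Claim 1.** *If $\boldsymbol x$ is good and $z\in I_{t^\star}$, then $\mathbf E_f[V_{t^\star}-V_t]\ge1/4$ for every $t\ne t^\star$.*

*Proof.* Let $I_t$ be a bounded gap at distance $u>0$ from $z$. It is rewarded only if $[fu,fu+1/20]$ contains a positive integer. This is impossible when $u<1/(4D^2)$. Otherwise, $fu$ is uniform on an interval of length $D^2u\ge1/4$, and the probability is at most $\frac1{20}\big(1+\frac1{D^2u}\big)\le\frac14$.

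If $I_{t^\star}$ is bounded, its reward is $1$, and every other gap has expected reward at most $1/2$. If $I_{t^\star}$ is unbounded, its reward is $1/2$, the other unbounded gap has reward $0$, and the bounded gaps have expected reward at most $1/4$. ∎

**Step 3: The Noise and Its Margin.** Choose a uniformly random pair of labels, treat it as one item, and order the resulting $k-1$ items uniformly at random. If the pair consists of two ruler labels, order them correctly. If it consists of the probe and the $j$-th highest ruler label, put the probe first with probability $\frac12+\frac{V_{j-1}-V_j}{4k}$.

Every pair other than the chosen one is ordered by a fair coin. After scaling by $\binom k2$, the bias of a ruler pair is therefore $1$, and the bias of the probe over the $j$-th ruler label is $\mathbf E[V_{j-1}-V_j]/(2k)$.

Let $\tau\ne\sigma^\star$, and consider $\binom k2\sum_{a\succ_{\sigma^\star}b}B_{ab}X_{ab}$.

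- If $\tau$ inverts a ruler pair, this quantity is at least $1-(k-1)/(2k)\ge1/2$.
- Otherwise, $\tau$ only moves the probe to a gap $I_t$. The sum telescopes to $\mathbf E[V_{t^\star}-V_t]/(2k)$, which is at least $1/(8k)$ by Claim 1.

Since $\tau$ inverts at most $\binom k2$ pairs, Eq. (1) holds with $\gamma=1/(2k^5)$.

**Step 4: Recovering the Sign.** The rewards are determined by the public data and the position of $\{fz\}$ among the ruler phases. So the family is phase-based.

Let $E$ be the event that all $\rho_i$ are negative. It has probability $1/2-o(1)$ and is independent of the probe block. On $E$, the probe is the true top label exactly when $z>0$. Given $h$, let $\iota(\boldsymbol x)=1$ if $h(\boldsymbol x)$ puts the probe first, and $-1$ otherwise. If $h$ has top-$1$ error at most $1/5$, its error conditioned on $E$ is at most $2/5+o(1)$. Hence
$$\xi\cdot\mathbf E\big[\iota(\boldsymbol x)\,\mathrm{sgn}(x^0)\mid E\big]\ge1/5-o(1).$$
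Estimating this expectation reveals $\xi$, again contradicting Lemma 6. ∎

**Conclusion.** The efficiency of the algorithms of [FKKT22] depends on more than the statistical margin that bounded noise provides. Two questions remain open. For constant error, the SQ exponent lies between $\Omega(1/\gamma)$ and $\widetilde O(1/\gamma^2)$. Also, our instances use a growing number of labels, and we do not know whether $\mathrm{poly}(d,1/\gamma,1/\epsilon)$ time is possible for each fixed $k\ge3$.

## A Estimates for the Hard Instance

### A.1 The Proof of Lemma 1

For $0<u\le2\ell$, we have $S(u)\ge1-2u\,\mathbf Ef\ge1-4\ell\cdot\frac3{8\pi\ell}\ge\frac12$.

For the second bound, put $t=u/(4\ell)$, so that $2\pi fu=t(T^{-2}+G)$. The series $1-2\{v\}=\sum_{\nu\ge1}\frac2{\pi\nu}\sin(2\pi\nu v)$ converges off the integers and has uniformly bounded partial sums. We may thus take expectations term by term. Since $\mathbf Ee^{\mathrm isG}=(1-\mathrm is)^{-2}$,
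$$S(u)=\sum_{\nu\ge1}\frac2{\pi\nu}\,\chi(\nu t),\qquad\text{where}\quad\chi(s)=\frac{\sin(s/T^2+2\arctan s)}{1+s^2}.$$

For $0<s\le T$, we have $s/T^2\le1/T\le2\arctan(1/T)\le\pi-2\arctan s$, and so $\chi(s)\ge0$. For all $s>0$, we have $\chi(s)\ge-1/s^2$. Let $\nu_0$ be the least positive integer with $\nu_0t>T$. Then
$$S(u)\ \ge\ -\frac2{\pi t^2}\sum_{\nu\ge\nu_0}\nu^{-3}\ \ge\ -\frac3{\pi(\nu_0t)^2}\ \ge\ -\frac1{\max(T,t)^2}=-K(u).\qquad∎$$

### A.2 The Proof of Lemma 2

The scores are almost surely distinct. In each condition, fix the score of the label in question. The quantity to be bounded is then a sum of independent $[0,1]$-valued variables. The densities of the ruler scores add up to $n(\varphi(s)+\varphi(s/R)/R)$, which is at least $nw(s)/5$ on $[-R,R]$.

For (R1), Eq. (4) shows that the mean count is at least $3n_a/20$. By the Chernoff bound, the count is below $n_a/20$ with probability at most $e^{-n_a/30}$.

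For (R2), the mean is at most $\frac52k\ell\,w(s_i)$ by Eq. (4). The count exceeds twice this value with probability at most $e^{-5k\ell w(s_i)/6}$.

For (R3), note that $K$ is even, $\int K=16\ell/T$, and $\int K(u)\min(u^2,1)\,du\le64\ell^2$. Since $\varphi$ and $|\varphi''|$ are at most $0.4$,
$$\tfrac12\big(\varphi(s+u)+\varphi(s-u)\big)\le\varphi(s)+0.4\min(u^2,1).$$
Using $\ell=1/(TR)\le w(s_a)/T$, we see that the mean is at most
$$n\Big(\frac{16\ell}Tw(s_a)+26\ell^2\Big)\le\frac{42n_a}T\le\frac{n_a}{400}.$$
So (R3) fails for $a$ with probability at most $e^{-n_a/1200}$.

There are at most $3k$ events in all, and $\ell w\ge1/(TR^2)$. A union bound completes the proof. ∎

## B The Proof of Theorem 3

Write $\sigma^\star=\sigma_{\boldsymbol W^\star}$.

**Proof of (a).** The KT loss of an LSF is an average of $\binom k2$ zero-one losses of homogeneous halfspaces. For each pair, the VC inequality bounds the expected uniform deviation between empirical and true loss by $O(\sqrt{d/N})$, where $N$ is the sample size. The same bound then holds for the average. So an empirical risk minimizer has excess risk $O(\sqrt{d/N})$ with probability at least $2/3$. By Definition 1, its KT error is at most $1/\gamma$ times its excess risk. ∎

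**Proof of (b).** We combine low-degree approximation, in the spirit of [KKMS08], with the following result of [KS07]. Minimum feedback arc set has a deterministic polynomial-time approximation scheme on weighted tournaments in which opposite weights are nonnegative and sum to $1$.

Let $B(\boldsymbol x)$ be the vector of biases at $\boldsymbol x$, and let $\langle\cdot,\cdot\rangle$ be the average of the products over pairs $a<b$. By Eq. (1),
$$\langle B(\boldsymbol x),\,y(\sigma^\star(\boldsymbol x))-y(\tau)\rangle\ \ge\ 2\gamma\,\Delta_{\rm KT}(\tau,\sigma^\star(\boldsymbol x)).\tag{5}$$

Put $\zeta=\gamma\epsilon/30$, and define $\mathsf UF(\boldsymbol x)=\mathbf E_{\boldsymbol x'\sim\mathcal N_d}F(\boldsymbol x\cos\zeta+\boldsymbol x'\sin\zeta)$. The operator $\mathsf U$ is self-adjoint, and it multiplies Hermite coefficients of degree $j$ by $\cos^j\zeta\le e^{-j\zeta^2/2}$. Hence $\mathsf UB_{ab}$ is within $\zeta$ in $L^2$ of its part of degree at most $m=\lceil2\zeta^{-2}\log(1/\zeta)\rceil$.

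For each pair, there are at most $M_0=(d+1)^m$ coefficients of $B_{ab}$ to estimate. Each has the form $\mathbf E[y_{ab}(\pi)H(\boldsymbol x)]$ with $\mathbf EH^2=1$. After truncating $H$ at level $2\sqrt{M_0}/\zeta$, one query of tolerance $\zeta^2/(4M_0)$ estimates the coefficient to within $\zeta/\sqrt{M_0}$. Form the resulting approximation of $\mathsf UB_{ab}$ and clip it to $[-1,1]$. This gives a function $P_{ab}$ with $\|P_{ab}-\mathsf UB_{ab}\|_2\le2\zeta$.

Apply [KS07] to the weights $(1\pm P_{ab}(\boldsymbol x))/2$. It yields a ranking $h_0(\boldsymbol x)$ that maximizes $\langle P(\boldsymbol x),y(\tau)\rangle$ up to an additive $\zeta$. Then
$$\mathbf E\langle B,\mathsf Uy(h_0)\rangle=\mathbf E\langle\mathsf UB,y(h_0)\rangle\ge\mathbf E\langle\mathsf UB,y(\sigma^\star)\rangle-5\zeta=\mathbf E\langle B,\mathsf Uy(\sigma^\star)\rangle-5\zeta\ge\mathbf E\langle B,y(\sigma^\star)\rangle-6\zeta.$$
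The last step holds because a hyperplane through the origin separates $\boldsymbol x$ from $\boldsymbol x\cos\zeta+\boldsymbol x'\sin\zeta$ with probability $\zeta/\pi$.

Draw $\boldsymbol x'$ once and output $h(\boldsymbol x)=h_0(\boldsymbol x\cos\zeta+\boldsymbol x'\sin\zeta)$. By Eq. (5), the expected KT error of $h$ is at most $3\zeta/\gamma=\epsilon/10$. Markov's inequality completes the proof. ∎
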